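# Beyond Any Rate: Proximal-Perturbed Lagrangian Methods Can Converge Arbitrarily Slowly on Six-Variable Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Moon, Kim, Chandra, Brinton and Hashemi propose two single-loop Lagrangian methods with a fixed penalty, and state an $\widetilde{\mathcal O}(1/\epsilon^2)$ iteration complexity for runs with bounded multipliers. We show that no rate holds under their assumptions, even for runs that converge to the global minimizer of a quadratic program.

Given the penalty, the primal step size and a bound on the dual steps, we construct a non-convex quadratic program with six bounded variables and three linear inequalities. Its only KKT point satisfies linear independence and strong second-order sufficiency. Let $\{s_k\}$ be any non-summable dual schedule within the bound. Let $\{\omega_k\}\subset(0,1]$ satisfy $\omega_0=1$ and $|\log(\omega_{k+1}/\omega_k)|\le\kappa s_k$, where $\kappa>0$ is a constant of the program. Then one coordinate of the initial multiplier can be chosen so that the primal error, the multiplier error and the KKT residual are all $\Theta(\omega_k)$. Thus every sufficiently slow rate is the exact rate of some run.

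The initial multipliers are specially chosen, and the penalty does not convexify the program. We also show that, for vanishing dual steps and nonsingular data, strict complementarity restores a rate for convergent runs.

## 1 Introduction

We study problems of the form
$$
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}
$$
where $f$ is a possibly non-convex quadratic, $g$ is affine and $X$ is a compact box. These are among the simplest non-convex functional constrained problems.

Moon et al. [1] introduce two methods, PLADA and PPALA, for a much larger class. Both keep the penalty fixed and move an auxiliary multiplier with diminishing steps. In place of a regularity condition, [1] assumes that the multipliers stay bounded. It states that all limit points are then KKT points, and that $\widetilde{\mathcal O}(1/\epsilon^2)$ iterations give an $\epsilon$-KKT solution.

Fixed-penalty methods are known to oscillate on some non-convex problems [2, 4], so one may expect a further hypothesis to be needed. A natural candidate is convergence of the iterates, which the proof of the feasibility lemma [1, Lemma 13] takes for granted. For many descent methods on quadratic programs, error bounds turn convergence into a rate. This leads to the question:

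> *If a proximal-perturbed Lagrangian method converges on a quadratic program, how slow can the convergence be?*

We show that it can be slower than any prescribed rate. In fact, any sufficiently slow convergence curve can be prescribed up to constant factors, by changing one number in the initialization.

### 1.1 Related Work

**Fixed-penalty Lagrangian methods.** Wang, Yin and Zeng [4] give a quadratic program on which the augmented Lagrangian (AL) method with bounded penalty does not converge. Zhang and Luo [2] observe oscillation of the linearized AL method. They obtain $\mathcal O(1/\epsilon^2)$ complexity for linear constraints by adding primal smoothing [2, 3]. Li, Deng, Hu and Cui [5] prove worst-case bounds $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-3})$ for a family of regularized linearized AL methods. These negative results concern non-convergence, or a worst case over a class of instances. Ours concerns convergent runs on one instance.

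**Rates of convergent runs.** Luo and Tseng [6] derive linear rates on quadratic programs from error bounds. The Łojasiewicz inequality gives at least polynomial rates on semialgebraic problems when a suitable descent function is available [7, 8]. In the other direction, any nonincreasing residual curve is possible for GMRES if the dimension grows with the length of the curve [9]. Alternating projections between subspaces can converge arbitrarily slowly in infinite dimension [10]. We know of no earlier result of this type for a Lagrangian method on a fixed finite-dimensional quadratic program.

**Techniques.** Our runs follow a repelling branch of equilibria of a fast variable. Such trajectories are the canards of [11]; see [12, 13] for piecewise linear systems. Steering a nearly neutral direction by choosing between expanding and contracting returns of a family of curves is the flip-flop idea of Bochi, Bonatti and Díaz [14]. We realize these mechanisms inside the algorithms of [1], and our proofs use no theorem from these works.

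### 1.2 Our Contributions

- For each choice of algorithm parameters, we construct a six-variable program on which every sufficiently slowly varying curve is realized from a suitable initial multiplier (Theorem 7). The same program serves all non-summable dual schedules below a given bound, including constant ones.
- On this program, no complexity bound in $\epsilon$ is valid for all convergent runs, whether one returns the last, the best or a random iterate. The convergence and complexity theorems of [1] do not hold as stated (Corollary 8).
- For vanishing dual steps, strict complementarity and two nonsingularity conditions give convergent runs the rate $\exp(-c\sum_{l<k}s_l)$ (Proposition 10). Our program meets all of these conditions except strict complementarity.

### 1.3 Outline

Section 2 recalls the algorithms. Section 3 gives the construction and the main theorem, and Section 4 treats strictly complementary solutions. The lemmas are proved in the appendices.

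## 2 Preliminaries

We write $J$ for the Jacobian of $g$, $\Pi_X$ for the projection onto $X$, and $N_X$ for the normal cone. Coordinates carry superscripts, as in $y^{(1)}$. Norms are Euclidean unless marked otherwise.

**Definition 1** ($\epsilon$-KKT solution, [1, Definition 2]). A point $x\in X$ is an *$\epsilon$-KKT solution* if some $\nu\ge0$ satisfies
$$
\operatorname{dist}\big(0,\nabla f(x)+J^\top\nu+N_X(x)\big)\le\epsilon,\qquad \|[g(x)]_+\|\le\epsilon,\qquad \sum_j|\nu^{(j)}g^{(j)}(x)|\le\epsilon .
$$
The *KKT residual* $\operatorname{res}(x)$ is the infimum of such $\epsilon$.

On problem (1), with penalty $\rho$ and step sizes $\eta,\tau$, PLADA updates $x$ and a slack $u$ by
$$
x_{k+1}=\Pi_X[x_k-\eta(\nabla f(x_k)+J^\top\lambda_k)],\qquad u_{k+1}=[u_k-\tau\lambda_k]_+ .
$$
PPALA replaces $\lambda_k$ by $\lambda_k+\rho(g(x_k)+u_k)$ in the first update, and by $\lambda_k+\rho(g(x_{k+1})+u_k)$ in the second. Both then set
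$$
\mu_{k+1}=\mu_k+\sigma_k(\lambda_k-\mu_k),\qquad \lambda_{k+1}=\mu_{k+1}+\rho(g(x_{k+1})+u_{k+1}).
$$
For a schedule $\{\delta_k\}$, PPALA uses $\sigma_k=\delta_k/(1+\|\lambda_k-\mu_k\|^2)$. PLADA uses $\rho$ times this value, capped at a constant $\sigma_0$. The perturbation variable of [1] does not affect these updates.

We analyze both methods through the iteration
$$
\begin{aligned}
x_{k+1}&=\Pi_X\big[x_k-\eta\big(\nabla f(x_k)+J^\top(\mu_k+\varrho\, g(x_k))\big)\big],\\
\mu_{k+1}&=\mu_k+s_k\,\psi_k(\|g(x_k)\|)\,g(x_k).
\end{aligned}\tag{2}
$$

**Assumption 2.** We have $0<s_k\le\bar s$ and $\sum_k s_k=\infty$. Each $\psi_k:[0,\infty)\to(0,1]$ is $L_\psi$-Lipschitz, with $\psi_k(0)=1$.

Start either method with $u_0=0$ and $\lambda_0=\mu_0+\rho g(x_0)$. By induction, the slack stays zero and the method coincides with (2) as long as
$$
\mu_k\ge\rho\big(|g(x_k)|+|g(x_{k+1})|\big)\quad\text{componentwise.}\tag{3}
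$$
For PPALA, $\varrho=2\rho$ and $s_k=\rho\delta_k$. For PLADA, $\varrho=\rho$ and $s_k=\rho\min\{\sigma_0,\rho\delta_k\}$. In both cases $L_\psi=\rho$ works, because $r\mapsto\log(1+\rho^2r^2)$ is $\rho$-Lipschitz.

With constant $s_k$ and $\psi_k\equiv1$, iteration (2) also covers the linearized AL method for $g(x)=0$ [2, Algorithm 1].

**Definition 3.** A sequence $\{\omega_k\}\subset(0,1]$ is *$\kappa$-admissible* if $\omega_0=1$ and $|\log(\omega_{k+1}/\omega_k)|\le\kappa s_k$ for all $k$.

## 3 A Quadratic Program with Prescribed Convergence Curves

Throughout this section we fix $\eta>0$, $\varrho\ge0$, $\bar s$, $L_\psi$, and any $L\in(0,1/\eta)$.

### 3.1 Description of the Program

Let $S=\operatorname{diag}(1,2,3)$, and let $M$ be the matrix with columns
$$
a_0=(1,-2,1),\qquad a_1=(1,4,4),\qquad a_2=(1,9,16).
$$
Its determinant is $57$. The variable is $x=(w,b)\in X=[-1,1]^3\times[0,1]^3$, with the coordinates of $b$ indexed by $0,1,2$. For a large $\Lambda\ge1$ and a small $\gamma>0$, define
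$$
\begin{aligned}
G(x)&=\Lambda Mb-S^{1/2}w,\qquad g(x)=\gamma G(x),\\
f(x)&=\frac L2\big(\|w\|^2-\|b\|^2\big)-\frac\varrho2\|g(x)\|^2-\langle\mu^*,g(x)\rangle .
\end{aligned}\tag{4}
$$
Here $\mu^*=(B,B,B)$, with $B=C_1\max_X\|g\|$ and $C_1=L/(2\gamma^2)+\varrho$.

**Lemma 4** (The solution). *Suppose $\Lambda\sigma_{\min}(M)\ge6$. Then $x^*=0$ is the only KKT point of (4), and it is the global minimizer. Its multiplier is $\mu^*$. The gradients of all active constraints, including bounds, are linearly independent, and $\nabla^2f$ is positive definite on $\ker J$. Moreover, $\operatorname{res}(x)=\Theta(\|x\|)$ for $x\in X$ near $0$.*

### 3.2 Description of the Dynamics

Put
$$
h=\eta L\in(0,1),\qquad p=S^{1/2}w,\qquad y=\gamma(\mu-\mu^*)/L,\qquad \Delta_k=\gamma^2s_k/L .
$$
Near the solution, (2) becomes
$$
\begin{aligned}
p_{k+1}&=(1-h)p_k+hSy_k,\\
b_{k+1}&=\big[b_k+h(b_k-\Lambda M^\top y_k)\big]_+,\\
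y_{k+1}&=y_k+\Delta_k\Psi_k(G_k),\qquad G_k=\Lambda Mb_k-p_k .
\end{aligned}\tag{5}
$$
We call (5), considered on the whole space, a *$\Delta$-model* if:

- $0<\Delta_k\le\Delta\le\frac12$ and $\sum_k\Delta_k=\infty$;
- $\Psi_k(G)$ is a positive multiple of $G$, and $\Psi_k-\mathrm{id}$ is $\Delta$-Lipschitz.

Rescaling $(p,b,y)$ by a positive number preserves these properties. We measure time by $t_k=\sum_{l<k}\Delta_l$.

The following picture motivates the proof. While $b=0$, the vector $y$ approximately follows $\dot y=-Sy$. Call the plane $\langle a_i,y\rangle=0$ *wall $i$*. If $y$ crosses it, then $b^{(i)}$ explodes. If $y$ only touches it, then $b^{(i)}$ can follow the unstable equilibrium $\Lambda\langle a_i,y\rangle$ for a while before falling back to zero. This *burst* pushes $y$ along $a_i$, by an amount that is very sensitive to the initialization. We tune each push so that $y$ next touches another wall.

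The flow is tangent to the three walls at
$$
v_0=(1,1,1),\qquad v_1=(1,-\tfrac12,\tfrac14),\qquad v_2=(1,-\tfrac29,\tfrac1{16}).
$$
Indeed, the coordinatewise product of $a_i$ and $v_i$ is $(1,-2,1)$, so
$$
\langle a_i,v_i\rangle=\langle a_i,Sv_i\rangle=0,\qquad \langle a_i,S^2v_i\rangle=2. \tag{6}
$$
We use four *transitions* $i\to j$, each satisfying
$$
e^{-TS}(v_i+m^*a_i)=\Gamma v_j . \tag{7}
$$

| $i\to j$ | push $m^*$ | $e^{-T}$ | gain $\Gamma$ |
|---|---|---|---|
| $0\to1$ | $2$ | $1/2$ | $3/2$ |
| $1\to0$ | $11/16$ | $3/4$ | $81/64$ |
| $0\to2$ | $17/10$ | $1/4$ | $27/40$ |
| $2\to0$ | in $(3/10,1/3)$ | in $(0.48,0.53)$ | in $(0.62,0.71)$ |

In the last row, $m^*$ solves $(9m-\frac29)^2=(1+m)(16m+\frac1{16})$. The difference of the two sides changes sign on the stated interval. We then set $e^{-T}=(1+m^*)/(9m^*-\frac29)$ and $\Gamma=e^{-T}(1+m^*)$.

The loop $0\to1\to0$ enlarges the error, and the loop $0\to2\to0$ reduces it.

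### 3.3 Convergence Curves

Consider runs of (5) whose initial state is affine in a scalar $\xi$. Every iterate is Lipschitz in $\xi$, and primes denote derivatives in $\xi$. Appendix B.1 fixes two absolute constants $c\in(0,1)$ and $d\in(0,\frac1{10}]$.

**Definition 5.** A compact interval $I$ is an *$i$-arc at index $K$ with scale $A>0$* if there is a time $t^\circ\in[t_K+\frac1{10},t_K+\frac15]$ for which the curve
$$
\hat y(\xi)=A^{-1}e^{-(t^\circ-t_K)S}y_K(\xi),\qquad\xi\in I,
$$
and the iterates satisfy:

1. The curve passes through $v_i$ and stays within distance $d$ of it. Both endpoints are at distance $d$.
2. For all $\xi\in I$, $b_K=0$ and $\|p_K-Sy_K\|\le A/2$.
3. For almost every $\xi\in I$, $\langle a_i,\hat y'\rangle\le-c\|\hat y'\|$ and $\|p_K'\|\le4\|y_K'\|$.

**Lemma 6** (Transitions). *For every sufficiently large $\Lambda$ there are $\Delta,C_2>0$, depending only on $\Lambda$ and $h$, such that the following holds in every $\Delta$-model. Let $I$ be an $i$-arc at index $K$ with scale $A$, and let $i\to j$ be a transition. Then $I$ contains a $j$-arc $I^+$ at an index $K^+>K$ with scale $A^+$, where:*

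*(a) $t_{K^+}-t_K\le2$.*

*(b) $A^+/A\in[\frac54,2]$ if the transition involves wall $1$, and $A^+/A\in[\frac12,\frac45]$ if it involves wall $2$.*

*(c) For $\xi\in I^+$ and $K\le k\le K^+$, we have $\|p_k\|,\|y_k\|\ge A/5$ and $\|(p_k,b_k,y_k)\|\le C_2A$.*

**Theorem 7** (Prescribed convergence curves). *Fix a sufficiently large $\Lambda$, and then a sufficiently small $\gamma$. There are constants $\kappa,C>0$, a point $x_0\in X$ with $g(x_0)<0$, and a segment $\mathcal M\subset\mathbb R^3_+$ parallel to the second axis, with the following property.*

*For every dual rule satisfying Assumption 2 and every $\kappa$-admissible $\{\omega_k\}$, there is $\mu_0\in\mathcal M$ such that the run of (2) on (4) satisfies*
$$
\|x_k-x^*\|,\quad\|\mu_k-\mu^*\|,\quad\operatorname{res}(x_k)\ \in\ [\omega_k/C,\ C\omega_k]\qquad\text{for all }k\ge0 .
$$
*If the parameters of (2) come from PLADA or PPALA, this is a run of that algorithm. The condition on $\eta$ in [1] and Assumptions 3–8 of [1] then hold.*

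*Proof.* Take $\Lambda$ and $\Delta$ from Lemmas 4 and 6. Choose $\gamma$ with $\gamma^2\bar s/L\le\Delta$, and put $\kappa=\gamma^2/(10L)$. Choose $r_0>0$ with $2\gamma r_0L_\psi\le\Delta$, and set
$$
\Psi_k(G)=\psi_k\big(\gamma\min\{\|G\|,r_0\}\big)\,G .
$$
Then (5) is a $\Delta$-model. For a small $A_0>0$, start it from
$$
b_0=0,\qquad p_0=A_0Se^{3S/20}v_0,\qquad y_0=A_0e^{3S/20}\big(v_0+(0,\xi,0)\big).
$$
The interval $I_0=[-d,d]$ is a $0$-arc at index $0$ with scale $A_0$ and $t^\circ=\frac3{20}$. Also $g(x_0)=-\gamma p_0<0$.

Suppose $I_n$ is a $0$-arc at index $K_n$ with scale $A_n$, and put
$$
E_n=\log\frac{A_n}{A_0\,\omega_{K_n}} .
$$
Apply Lemma 6 twice: along $0\to1\to0$ if $E_n\le0$, and along $0\to2\to0$ otherwise. This gives a $0$-arc $I_{n+1}\subset I_n$.

The loop lasts at most $4$ time units, so $\log\omega_k$ varies by at most $0.4$ during it. The logarithm of the scale moves in the chosen direction by an amount between $\log\frac{25}{16}>0.4$ and $\log4$. Hence $E_{n+1}-E_n$ lies in $(0,2)$ when $E_n\le0$, and in $(-2,0)$ otherwise. Since $E_0=0$, we get $|E_n|\le2$ for all $n$.

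Choose $\xi\in\bigcap_nI_n$. By Lemma 6(c), both $\|x_k\|$ and $\|y_k\|$ lie between fixed positive multiples of $A_0\omega_k$. These multiples do not depend on $A_0$, the dual rule or $\{\omega_k\}$.

Now fix $A_0$ so small that, along every such run, $\|x_k\|<1$, $\|G_k\|<r_0$ and the residual estimate of Lemma 4 applies. The run of (5) is then a run of (2), and the three estimates follow. Since $\mu^*>0$, a small $A_0$ also gives $\mathcal M\subset\mathbb R^3_+$ and (3).

Finally, $\|J\|\to0$ and $\|\nabla^2f\|\to L$ as $\gamma\to0$. So $\eta(\|\nabla^2f\|+4\rho\|J\|^2)<1$ for small $\gamma$, which gives the condition on $\eta$ for both algorithms. The assumptions of [1] require a KKT point, Lipschitz and bounded derivatives, a compact domain and bounded multipliers. All of these hold. ∎

**Corollary 8** (Iteration complexity). *In the setting of Theorem 7, fix a dual rule. Let $N(\epsilon)$ be the first $k$ with $\operatorname{res}(x_k)\le\epsilon$.*

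*(a) For every nonincreasing $\Phi:(0,1]\to[1,\infty)$, some run converges to $(x^*,\mu^*)$ and has $N(\epsilon)\ge\Phi(\epsilon)$ for all sufficiently small $\epsilon$.*

*(b) Suppose $s_k=\Theta((k+1)^{-q})$ with $0\le q\le1$. For every $r>0$, some convergent run has $N(\epsilon)=\exp(\Theta(\epsilon^{-r}))$. The order $N(\epsilon)=\Theta(\epsilon^{-r})$ occurs for every $r>0$ if $q<1$, and for every sufficiently large $r$ if $q=1$.*

*(c) Some run has bounded multipliers and no KKT limit point.*

*Proof.* (a) Let $\phi_k$ be the supremum of $\{1/(k+1)\}\cup\{\epsilon:\Phi(\epsilon)>k\}$. Then $\phi_0=1$ and $\phi_k\to0$. Put
$$
\omega_k=\sup_{l\ge0}\ \sqrt{\phi_l}\,\exp\Big(-\kappa\sum_{l\le n<k}s_n\Big).
$$
This sequence is $\kappa$-admissible, tends to zero and dominates $\sqrt{\phi_k}$. Its run has positive residuals, with $\operatorname{res}(x_k)>\phi_k$ for large $k$. For small $\epsilon$, the inequality $\operatorname{res}(x_k)\le\epsilon$ therefore implies $\epsilon>\phi_k$, and so $k\ge\Phi(\epsilon)$.

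(b) Use $\omega_k=(\log k_0/\log(k+k_0))^{1/r}$ and $\omega_k=(1+k/k_0)^{-1/r}$. In the stated cases these are admissible for large $k_0$.

(c) Use $\omega_k\equiv1$. ∎

Part (a) also bounds the horizon at which a uniformly random iterate has expected residual at most $\epsilon$. It therefore contradicts Theorems 20 and 31 of [1], and part (c) contradicts Theorems 16 and 27. The rate proof in [1] invokes an $\widetilde{\mathcal O}(1/k)$ bound on the running average of $\|\lambda_k-\mu_k\|^2$. Our runs show that this bound does not follow even from convergence.

**Remark 9.** The form of Definition 3 is forced. If a run has $\|x_k-x^*\|=\mathcal O(\|\mu_k-\mu^*\|)$, then (2) gives $\|\mu_{k+1}-\mu_k\|=\mathcal O(s_k)\|\mu_k-\mu^*\|$. When $s_k\to0$, the logarithm of a nonzero multiplier error thus eventually moves by $\mathcal O(s_k)$ per step. For such schedules, only the constant $\kappa$ in the speed restriction of Theorem 7 could be improved.

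## 4 Strictly Complementary Solutions

In (4), the active bounds $b\ge0$ have zero multipliers. A standard hyperbolicity argument shows that this feature is essential.

**Proposition 10** (Rate under strict complementarity). *Consider any problem (1), and let Assumption 2 hold with $s_k\to0$. Suppose a run of (2) converges to $(x^*,\mu^*)$ with $g(x^*)=0$. Let $F$ index the coordinates of $x^*$ that are not at a bound, and put $Q=(\nabla^2f+\varrho J^\top J)_{FF}$. Assume:*

1. *$\eta\|Q\|\le1$, and both $Q$ and $R=J_FQ^{-1}J_F^\top$ are invertible.*
2. *Every coordinate of $\nabla f(x^*)+J^\top\mu^*$ outside $F$ is nonzero.*

*Then $\|x_k-x^*\|+\|\mu_k-\mu^*\|=\mathcal O\big(\exp(-c_1\sum_{l<k}s_l)\big)$ for some $c_1>0$.*

*Proof.* By condition 2 and convergence, the coordinates outside $F$ are eventually constant. The projection is eventually inactive on $F$. Put $y_k=\mu_k-\mu^*$ and $e_k=(x_k-x^*)_F+Q^{-1}J_F^\top y_k$. With $\tilde s_k=s_k\psi_k(\|g(x_k)\|)\sim s_k$, we have
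$$
y_{k+1}=(I-\tilde s_kR)y_k+\tilde s_kJ_Fe_k,\qquad e_{k+1}=(I-\eta Q)e_k+\mathcal O\big(s_k(\|e_k\|+\|y_k\|)\big).
$$
Let $V_k=\langle e_k,\operatorname{sgn}(Q)e_k\rangle+\langle y_k,\operatorname{sgn}(R)y_k\rangle$, where $\operatorname{sgn}$ acts on eigenvalues. Expand in eigenbases and absorb the cross terms by Young's inequality. For some $c_2>0$ and all large $k$, this gives
$$
V_{k+1}-V_k\le-c_2\big(\|e_k\|^2+s_k\|y_k\|^2\big).
$$
Since $V_k\to0$, eventually $0\le V_{k+1}\le(1-c_2s_k)V_k$.

Summation gives $\sum_{l\ge k}(\|e_l\|^2+s_l\|y_l\|^2)\le V_k/c_2$. This bounds $\|e_k\|^2$. It also gives
$$
\|y_k\|^2\le\sum_{l\ge k}\big|\|y_l\|^2-\|y_{l+1}\|^2\big|=\mathcal O(V_k).\qquad∎
$$

Program (4) satisfies condition 1, with $Q=LI$ and $R=\gamma^2S/L$. It fails only condition 2.

## 5 Conclusions

Under the assumptions of [1], the bound $\widetilde{\mathcal O}(1/\epsilon^2)$ cannot be repaired by substituting any larger function of $\epsilon$. This remains true if one also assumes convergence, a strictly feasible start, linear independence and strong second-order sufficiency.

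The result concerns these iterations in exact arithmetic. It is not an oracle lower bound, and other methods solve linearly constrained problems efficiently [2, 3]. The program is chosen after the penalty, and we make no claim about randomly drawn initial multipliers. We do not know whether fewer than three constraints suffice.

## A Proof of Lemma 4

From $6\|b\|\le\|G\|+\sqrt3\|w\|$ we get $3\|b\|^2\le\|G\|^2+\|w\|^2$. Equivalently,
$$
\|w\|^2-\|b\|^2\ge\tfrac12\|x\|^2-\tfrac12\|G\|^2 .
$$
This proves positive definiteness on $\ker J$, and gives
$$
\langle\nabla f(x),x\rangle\ge\tfrac L2\|x\|^2-C_1\|g(x)\|^2-\langle\mu^*,g(x)\rangle. \tag{8}
$$

For feasible $x$, the right side is at least $\frac L2\|x\|^2$ by the choice of $B$. At a KKT point the left side is nonpositive, because the feasible set is convex and contains $0$. So $0$ is the only possible KKT point.

We have $\nabla f(0)+J^\top\mu^*=0$. A global minimizer exists and is a KKT point, since the constraints are linear; hence it is $0$. Linear independence, and with it uniqueness of the multiplier, follows from the invertibility of $S$.

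Taking $\nu=\mu^*$ gives $\operatorname{res}(x)=\mathcal O(\|x\|)$. For the reverse bound, it suffices to treat a small $\epsilon$-KKT solution $x$ with $\epsilon\le\|x\|$. Let $\nu$ be its multiplier.

The block $w$ is interior, so stationarity in $w$ gives $\|\nu-\mu^*\|=\mathcal O(\|x\|)$. Thus $\nu\ge B/2$ componentwise, and complementarity gives $\|g(x)\|\le2\epsilon/B$. Pair the stationarity condition with $x$, noting that elements of $N_X(x)$ have nonnegative inner product with $x$. By (8),
$$
\epsilon\|x\|\ge\tfrac L2\|x\|^2-C_1\|g(x)\|^2+\langle\nu-\mu^*,g(x)\rangle\ge\tfrac L2\|x\|^2-\mathcal O(\epsilon\|x\|).
$$
Hence $\|x\|=\mathcal O(\epsilon)$. ∎

## B Supporting Lemmas for the Transitions

Fix a transition $i\to j$, and write
$$
a=a_i,\qquad \bar T=T-\tfrac3{20}\in(\tfrac18,\tfrac54),\qquad n=\Gamma^{-1}e^{-TS}a .
$$
All constants are chosen to serve all four transitions.

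### B.1 Choice of the Constants

For $y^{(1)},y^{(3)}>0$, define
$$
Z_i(y)=2\sqrt{a_i^{(3)}y^{(1)}y^{(3)}}+a_i^{(2)}y^{(2)} .
$$
Then $Z_i(v_i)=0$, $\nabla Z_i(v_i)=a_i$, and
$$
\langle a_i,e^{-tS}y\rangle=e^{-2t}\Big[Z_i(y)+\Big(e^{t/2}\sqrt{y^{(1)}}-e^{-t/2}\sqrt{a_i^{(3)}y^{(3)}}\Big)^2\Big]. \tag{9}
$$
So the sign of $Z_i$ determines whether the flow misses, touches or crosses wall $i$. The zeros of $Z_i$ are the points $\chi e^{tS}v_i$ with $\chi>0$. The first and third coordinates of such a point determine $(\chi,t)$ continuously.

Write $\langle a_l,e^{-tS}v_i\rangle=r\,\pi_{li}(r)$ with $r=e^{-t}$. Direct computation shows:

- $\pi_{ii}=(r-1)^2$;
- $\pi_{10},\pi_{20},\pi_{01},\pi_{02}$ have positive coefficients;
- $\pi_{12}=1-\frac89r+\frac14r^2$ has no real root;
- $\pi_{21}=1-\frac92r+4r^2$ is positive for $r\ge\frac56$.

For the transition $1\to0$ we have $e^{-\bar T}=\frac34e^{3/20}>\frac56$. Hence in all cases $\langle a_l,e^{-tS}v_i\rangle>0$ for $l\ne i$ and $t\le\bar T$. By (7), the same holds with $v_i+m^*a$ in place of $v_i$, since $\pi_{lj}(r)>0$ for $r>1$. By linearity it holds on the segment between these two points.

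With $r=e^{-T}\in[\frac14,1]$, the number $\Gamma\langle a_j,n\rangle$ equals $r(1-8r+4r^2)$ or $r(1-18r+16r^2)$. Both are negative on this interval. Fix $c\in(0,1)$ with
$$
\langle a_j,n\rangle\le-2c\|n\|. \tag{10}
$$
By continuity, fix $d_0\in(0,\frac14)$ such that:

- **(G1)** $\langle a_l,e^{-tS}(v_i+ma)\rangle>0$ for $l\ne i$, $0\le t\le\bar T$ and $0\le m\le m^*+d_0$.
- **(G2)** The function $m\mapsto Z_j(v_j+mn)$ is defined and strictly decreasing on $[-d_0,d_0]$.

Then fix $d\in(0,\frac1{10}]$ with $d<d_0\|n\|/2$, so small that every $y$ with $\|y-v_i\|\le d$ satisfies:

- **(G3)** $y^{(1)},y^{(3)}>0$ and $\|\nabla Z_i(y)-a\|\le c/2$.
- **(G4)** $\langle a_l,e^{-tS}y\rangle>0$ on $[-\frac15,\bar T]$ for $l\neq i$, and on $[-\frac15,-\frac1{10}]$ for $l=i$. The square in (9) vanishes at a time in $(-\frac1{10},\frac1{10})$.

Along an $i$-arc, (G3) gives $(Z_i(\hat y))'\le-\frac c2\|\hat y'\|$. So $Z_i(\hat y)$ is nonincreasing, and
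$$
|Z_i(\hat y(\xi))|\ge\tfrac c2\|\hat y(\xi)-v_i\|. \tag{11}
$$
In particular, $Z_i(\hat y)\ge cd/2$ at the left endpoint and $Z_i(\hat y)\le-cd/2$ at the right endpoint.

### B.2 Limiting Trajectories

For $t\ge0$, put
$$
U(t)=e^{t(\Lambda^2aa^\top-S)}v_i,\qquad P(t)=\Lambda\langle a,U(t)\rangle,\qquad m(t)=\Lambda\int_0^tP .
$$
The matrix $\Lambda^2aa^\top-S$ has real eigenvalues $\alpha_1\le\alpha_2\le\alpha_3$, with $\alpha_3\ge6\Lambda^2-3>0$. By (6), $P(0)=\dot P(0)=0$ and $\ddot P(0)=2\Lambda$. By the Cayley–Hamilton theorem, $P$ is therefore the convolution $2\Lambda\,e^{\alpha_1t}*e^{\alpha_2t}*e^{\alpha_3t}$. It follows that $P>0$ and $\dot P>\alpha_3P>0$ for $t>0$.

The trajectory with a burst of duration $\theta\ge0$ is
$$
Y_\theta(t)=e^{-tS}\Big(v_i+\Lambda\int_0^{\min\{[t]_+,\theta\}}P(r)\,e^{rS}a\,dr\Big). \tag{12}
$$
It equals $U$ on $[0,\theta]$ and solves $\dot Y=-SY$ elsewhere. Pairing (12) with $a$ gives $P(t)\ge\Lambda e^{-t}(1-e^{-t})^2$.

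Define $0<\theta_-<\theta_+$ by $m(\theta_\pm)=m^*\pm d_0$. The last inequality shows that $\theta_+\to0$ as $\Lambda\to\infty$. For $\theta\le\theta_+$ and $t\ge0$,
$$
Y_\theta(t)=e^{-tS}\big(v_i+m(\min\{t,\theta\})\,a\big)+\mathcal O(\theta_+), \tag{13}
$$
with an absolute constant. We take $\Lambda$ so large that $\theta_+<\frac1{20}$ and, by (G1),
$$
\langle a_l,Y_\theta(t)\rangle>0\qquad(l\ne i,\ \ \theta\le\theta_+,\ \ 0\le t\le\bar T). \tag{14}
$$
For the rest of this appendix $\Lambda$ is fixed, and implied constants may depend on $\Lambda$ and $h$.

### B.3 Linear Response

The next lemma applies to a run of (5), with $F_k=\Lambda Mb_k$. It also applies to the derivative of the run in $\xi$, with $F_k=\Lambda Mb_k'$, because $\Psi_k-\mathrm{id}$ is $\Delta$-Lipschitz.

**Lemma 11.** *Suppose $t_{K^+}-t_K\le2$ and, for $K\le k<K^+$,*
$$
p_{k+1}=(1-h)p_k+hSy_k,\qquad y_{k+1}=y_k+\Delta_k(F_k-p_k+e_k),\qquad\|e_k\|\le\Delta\|F_k-p_k\| .
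$$
*Put $W=\|y_K\|+\|p_K\|+\sum_k\Delta_k\|F_k\|$ and $D_k=p_k-Sy_k$. Then $\|y_k\|,\|p_k\|=\mathcal O(W)$, and*
$$
D_{k+1}=(1-h)D_k-S(y_{k+1}-y_k), \tag{15}
$$
$$
y_k=e^{-(t_k-t_K)S}y_K+\sum_{K\le l<k}\Delta_l\,e^{-(t_k-t_l)S}F_l+\mathcal O(\Delta W). \tag{16}
$$

*Proof.* We have
$$
\|p_k\|\le\max\{\|p_K\|,\ 3\max_{l<k}\|y_l\|\},\qquad \|y_{k+1}-y_k\|\le2\Delta_k(\|F_k\|+\|p_k\|).
$$
Gronwall's inequality gives the first claim, and also $\sum_k\|y_{k+1}-y_k\|=\mathcal O(W)$.

Identity (15) is immediate. Summing its norm gives $\sum_k\|D_k\|=\mathcal O(W)$. Therefore
$$
y_{k+1}=e^{-\Delta_kS}(y_k+\Delta_kF_k)+r_k,\qquad\sum_k\|r_k\|=\mathcal O(\Delta W).
$$
Unrolling this recursion proves (16). ∎

### B.4 Runs with Bounded Bursts

Given an $i$-arc, rescale the variables and shift time so that $A=1$ and $t^\circ=0$. Let $K^+$ be the last index with $t_{K^+}\le\bar T$. Define the continuous function
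$$
\operatorname{peak}(\xi)=\max_{K\le k\le K^+}\|b_k(\xi)\|_\infty .
$$
In Lemmas 12–14 we consider a sequence of $\Delta$-models with $\Delta\to0$, each with an $i$-arc and a parameter $\xi$ in it. Limits and the word "eventually" refer to this sequence. Indices range over $K\le k\le K^+$.

**Lemma 12** (Limits of runs). *Suppose $\operatorname{peak}(\xi)\le P(\theta_+)$. Then $\liminf Z_i(\hat y(\xi))\ge0$. If also $\operatorname{peak}(\xi)\ge P(\theta_-)$, then along a subsequence there is $\theta\in[\theta_-,\theta_+]$ such that:*

*(a) $y_k-Y_\theta(t_k)\to0$ uniformly, and $\operatorname{peak}(\xi)\to P(\theta)$.*

*(b) Eventually $b^{(l)}\equiv0$ for $l\ne i$, and $b^{(i)}$ vanishes at times outside any given neighborhood of $[0,\theta]$.*

*(c) $b^{(i)}_k\le\Lambda\langle a,Y_\theta(t_k)\rangle+o(1)$ uniformly, and $b_k^{(i)}-P(t_k)\to0$ locally uniformly on $(0,\theta)$.*

*Proof.* By Lemma 11, the runs are bounded and $y_{k+1}-y_k=\mathcal O(\Delta_k)$. Pass to a subsequence on which $t_K$ converges and $\hat y(\xi)\to\bar y$. We may also assume that the linear interpolants of $y$ converge uniformly to some $Y$, and that the piecewise constant interpolants of $b$ converge weak-$*$ to some $\bar b\ge0$. By (16),
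$$
\dot Y=-SY+\Lambda M\bar b,
$$
and $Y$ agrees with $e^{-tS}\bar y$ at the initial time.

For a wall $l$, put $H_k=b_k^{(l)}-\Lambda\langle a_l,y_k\rangle$. This quantity is bounded, and
$$
H_{k+1}=\max\big\{(1+h)H_k+\mathcal O(\Delta),\ -\Lambda\langle a_l,y_{k+1}\rangle\big\}.
$$
We draw two consequences.

**(F1)** If $H_k\ge\sqrt\Delta$, then $H$ grows by a factor of at least $1+h/2$ at every later step. So this can happen only in the last $\mathcal O(\log(1/\Delta))$ steps, which take time $o(1)$. Hence $0\le\bar b^{(l)}\le\Lambda\langle a_l,Y\rangle$ almost everywhere, and $\langle a_l,Y\rangle\ge0$ everywhere.

**(F2)** On a closed time interval where $\langle a_l,Y\rangle>0$, the following holds eventually. Once $b^{(l)}$ is zero, it stays zero. If $H_k<-\sqrt\Delta$, then either $H_{k+1}\le(1+h/2)H_k$ or $b_{k+1}^{(l)}=0$. So the inequality $H<-\sqrt\Delta$ persists, and it forces $b^{(l)}$ to zero within time $o(1)$.

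Since $b_K=0$, (G4) and (F2) give $Y(t)=e^{-tS}\bar y$ until this curve first meets a wall.

*Case $Z_i(\bar y)<0$.* By (9) and (G4), the curve first meets wall $i$. It does so before time $\frac1{10}$, with $\langle a,-SY\rangle<0$. Near that time $\bar b^{(l)}=0$ for $l\neq i$, and $\bar b^{(i)}$ tends to zero by (F1). So $\langle a,Y\rangle$ becomes negative, contradicting (F1). This proves the first claim.

*Case $Z_i(\bar y)>0$.* The curve meets no wall, so the peak is eventually zero. The lower bound on the peak excludes this case.

*Case $Z_i(\bar y)=0$.* By (11), $\bar y=v_i$, so $Y(0)=v_i$. Let $T_1$ be the first time at which $Y$ meets another wall, or $\bar T$ if there is none. Before $T_1$, only $\bar b^{(i)}$ can be nonzero. Variation of constants then gives
$$
\langle a,Y(t)\rangle\ge e^{-t}(1-e^{-t})^2>0\qquad(0<t\le T_1).
$$

For wall $i$, take the last $t_k\in[0,T_1]$ with $H_k\ge-\sqrt\Delta$, or $0$ if there is none. Along a subsequence, this time tends to some $\theta$. By (F1) and (F2), eventually $|H|\le\sqrt\Delta$ on any compact subset of $(0,\theta)$, and $b^{(i)}=0$ on any compact subset of $(\theta,T_1]$. Hence $Y=Y_\theta$ up to time $T_1$.

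The upper bound on the peak gives $P(\theta)\le P(\theta_+)$, so $\theta\le\theta_+$. By (14), no other wall is met and $T_1=\bar T$.

Parts (b) and (c) now follow from (F1) and (F2). Since $P$ is increasing, they imply $\operatorname{peak}(\xi)\to P(\theta)$, and so $\theta\ge\theta_-$. ∎

In the next two lemmas we work along such a subsequence. We write $b_k$ for $b_k^{(i)}$ and put $H_k=b_k-\Lambda\langle a,y_k\rangle$. By (15), $D_k\to0$ uniformly for $t_k\ge-\frac1{20}$.

**Lemma 13** (A single burst). *Eventually $\{k:b_k>0\}=\{k_0+1,\dots,k_1\}$, where $t_{k_0}\to0$ and $t_{k_1}\to\theta$.*

*Proof.* We have $G_k=\Lambda b_ka-Sy_k-D_k$. By (6) and Lemma 12, there is a fixed $\ell\in(0,\theta_-/2)$ such that eventually $-\langle a,SG_k\rangle\ge1$ for $|t_k|\le2\ell$. In that range, (15) gives
$$
\langle a,D_{k+1}\rangle\ge(1-h)\langle a,D_k\rangle+\Delta_k/2 .
$$
Since $D_k=o(1)$, the quantity $\langle a,D_k\rangle$ becomes positive before time $-\ell$ and stays positive up to time $2\ell$.

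Put $q_k=-\langle a,p_k\rangle$. Then $q_{k+1}-q_k=h\langle a,D_k\rangle$, so $q_k$ is increasing for $|t_k|\le\ell$. Also, $\langle a,y_{k+1}-y_k\rangle$ equals $q_k+\Lambda\|a\|^2b_k$ times a factor in $(0,2\Delta]$.

Let $k_0$ be the first index with $b_{k_0+1}>0$, and let $k_1$ be the first later index with $b_{k_1+1}=0$. Both exist by Lemma 12, and $t_{k_0}\to0$. The update of $b$ gives $H_{k_0}>0=b_{k_0}$ and $H_{k_1}<0$. In particular, $\langle a,y_{k_1}\rangle>0$. Suppose that $t_{k_1}\le\ell/2$.

If $q_{k_1}\le0$, then $q_k\le0$ for $k_0\le k\le k_1$. For $k<k_1$, the inequalities $H_k>0$ and $H_k\ge b_k/2$ then imply
$$
H_{k+1}\ge(1+h)H_k-\mathcal O(\Delta)b_k\ge H_k+\tfrac h2H_k\ge b_{k+1}/2 .
$$
Induction from $k_0$ gives $H_{k_1}>0$, a contradiction.

If $q_{k_1}>0$, then $\langle a,y_k\rangle$ increases from index $k_1$ until time $\ell$. So $b$ stays zero from index $k_1+1$ until that time, contradicting Lemma 12(c).

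Thus $t_{k_1}>\ell/2$. By (F2), $b$ vanishes after $k_1$. Lemma 12 then gives $t_{k_1}\to\theta$. ∎

**Lemma 14** (Direction of the derivative). *Suppose that $\xi$ is a point of differentiability of the iterates at which condition 3 of Definition 5 holds and $\hat y'\ne0$. Then there are positive numbers $W_0$ such that*
$$
e^{t_{K^+}S}y'_{K^+}=W_0(\bar a+o(1)),\qquad p'_{K^+}-Sy'_{K^+}=o(W_0),
$$
*where $\bar a$ lies in the convex hull of $\{e^{tS}a:0\le t\le\theta_+\}$.*

*Proof.* Scale all derivatives so that $\|\hat y'\|=1$. A nonnegative function has derivative zero wherever it vanishes and is differentiable. By Lemma 13, the forcing $F_k$ of the derivative therefore vanishes outside $k_0<k\le k_1$.

Lemma 11 gives $y_{k_0}'=\hat y'+o(1)$ and $p_{k_0}'=\mathcal O(1)$. Hence eventually $H_{k_0}'\ge\Lambda c/2$. For a suitable constant $C_3\ge1$, the inequalities
$$
\|y_k'\|\le C_3H_k',\qquad\|p_k'\|\le3C_3H_k' \tag{17}
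$$
hold at $k=k_0$.

For $k_0\le k<k_1$ the projection is inactive, so $b'_{k+1}=b'_k+hH'_k$. If (17) holds at such a $k$, then $b_k'=\mathcal O(H_k')$ and $y_{k+1}'-y_k'=\mathcal O(\Delta H_k')$. Consequently,
$$
H_{k+1}'\ge(1+\tfrac h2)H_k',\qquad\|y_{k+1}'\|\le(C_3+\mathcal O(\Delta))H_k',\qquad\|p_{k+1}'\|\le3C_3H_k' .
$$
So (17) persists, and $b_k'\ge(k-k_0)h\Lambda c/2$ for $k_0\le k\le k_1$.

Put $W_0=\Lambda\sum_k\Delta_kb_k'$. All its terms are nonnegative. On the time interval $[\theta_-/2,3\theta_-/4]$ we have $b_k'=\Omega(1/\Delta)$, so $W_0\to\infty$. Now (16) gives
$$
e^{t_{K^+}S}y'_{K^+}=\hat y'+\Lambda\sum_k\Delta_kb_k'\,e^{t_kS}a+\mathcal O(\Delta W_0),
$$
which proves the first claim.

After time $\frac1{20}$ the forcing vanishes, so $y_{k+1}'-y_k'=\mathcal O(\Delta W_0)$. The number of remaining steps tends to infinity, and (15) proves the second claim. ∎

## C Proof of Lemma 6

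We keep the normalization and the index $K^+$ of Appendix B.4. Part (a) holds because $t_K\ge-\frac15$ and $\bar T<\frac54$.

Lemmas 12–14 apply to every sequence with $\Delta\to0$. By the usual subsequence argument, the estimates below are therefore uniform over models, arcs and parameters.

**Selecting the bursts.** At the left endpoint of $I$, $Z_i(\hat y)\ge cd/2$. By (9) and (G4), the curve $e^{-tS}\hat y$ stays uniformly on the positive side of all walls. As long as $b=0$, the run follows this curve within $\mathcal O(\Delta)$ by (16). So for small $\Delta$, $b$ never leaves zero and the peak is zero.

At the right endpoint, $Z_i(\hat y)\le-cd/2$. By Lemma 12, the peak there exceeds $P(\theta_+)$ for small $\Delta$.

By continuity, $I$ contains an interval $[\xi_-,\xi_+]$ on which the peak stays in $[P(\theta_-),P(\theta_+)]$, with $\operatorname{peak}(\xi_\pm)=P(\theta_\pm)$. On it, put $\theta(\xi)=P^{-1}(\operatorname{peak}(\xi))$. Lemma 12 and (15) give, uniformly as $\Delta\to0$,
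$$
y_k=Y_{\theta(\xi)}(t_k)+o(1),\qquad b_{K^+}=0,\qquad p_{K^+}-Sy_{K^+}=o(1). \tag{18}
$$

**Bounds along the transition.** The upper bound in (c) follows from Lemma 11. By (12), $Y_\theta^{(1)}(t)\ge e^{-t}$. So for small $\Delta$ we have $y_k^{(1)}\ge\frac15$ throughout, and $y_K^{(1)}\ge1$.

Condition 2 of Definition 5 gives $p_K^{(1)}\ge\frac12$. Since $p^{(1)}_{k+1}$ is a convex combination of $p_k^{(1)}$ and $y_k^{(1)}$, also $p_k^{(1)}\ge\frac15$ throughout. This proves (c).

**The new arc.** From now on, $o(1)$ denotes a quantity that can be made uniformly small by first taking $\Lambda$ large and then $\Delta$ small. The constants $c,d,d_0$ depend on neither choice.

Put $\tilde y=\Gamma^{-1}e^{-(T-t_{K^+})S}y_{K^+}$. By (7), (13) and (18),
$$
\tilde y(\xi)=v_j+\big(m(\theta(\xi))-m^*\big)n+o(1). \tag{19}
$$
The coefficient of $n$ stays in $[-d_0,d_0]$ and equals $\pm d_0$ at $\xi_\pm$.

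For almost every $\xi$ there are two possibilities. If $\hat y'=0$, then $p_K'=0$ as well, and all later derivatives vanish. Otherwise, Lemma 14 and $\theta_+\to0$ give
$$
\frac{\tilde y'}{\|\tilde y'\|}=\frac n{\|n\|}+o(1),\qquad\|p'_{K^+}\|\le4\|y'_{K^+}\| . \tag{20}
$$

By (19) and (G2), $Z_j(\tilde y)$ vanishes at some $\xi_*\in(\xi_-,\xi_+)$, and $\tilde y(\xi_*)=v_j+o(1)$. Hence $\tilde y(\xi_*)=\chi e^{t_*S}v_j$, with $\chi=1+o(1)$ and $t_*=o(1)$.

Take $A^+=\Gamma\chi$ as the new scale and $T+t_*$ as the new time $t^\circ$. This time exceeds $t_{K^+}$ by $\frac3{20}+o(1)$, as Definition 5 requires. The table of transitions gives (b).

The new normalized curve is $\chi^{-1}e^{-t_*S}\tilde y$. It passes through $v_j$ at $\xi_*$, and it still satisfies (19) and (20). Its endpoints are farther than $d$ from $v_j$, because $d<d_0\|n\|/2$.

Let $I^+$ extend from $\xi_*$ in both directions, up to the first parameters at which the distance from $v_j$ equals $d$. Condition 1 of Definition 5 holds by construction. Condition 2 follows from (18), and condition 3 follows from (20) and (10). Thus $I^+$ is a $j$-arc at index $K^+$ with scale $A^+$. ∎
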